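# A Sharp Width Threshold for Observational Overfitting in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent trained on finitely many levels can earn its reward from observation features that are meaningless on a new level. Experiments suggest that widening the policy network reduces this *observational overfitting*. We prove that it does, and on an explicit task we find the exchange rate between width and levels. The policy is a two-layer ReLU network of width $N$, trained from Gaussian initialization by unregularized policy gradient flow on $m$ levels of a task with $2k$ states. Below a critical width it reaches the training target and earns asymptotically nothing on new levels. Above that width it earns the full return. When $\log k\ll\log m\ll k$, the transition is at $\log N\cdot\log m=k^2/2$. Width alone thus reduces the number of levels needed from exponential to polynomial. We also extend the separation to bounded actions, give a sufficient width for a general class of tasks, and show that neural tangent kernels miss the effect.

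## 1 Introduction

Agents in reinforcement learning (RL) can need thousands of training levels before they perform well on unseen ones (Cobbe et al., 2019). Song et al. (2020) isolated one cause. They fixed a Markov decision process (MDP) and let its levels differ only in an irrelevant part of the observation. Agents overfit to that part, and larger networks overfit less. The norm and margin bounds they tested did not account for this, and they left its explanation open. Their own theorem concerns a single linear layer.

An upper bound that improves with width would not settle the question. One must also show that the narrower network succeeds in training and fails on new levels, with the same task, algorithm and initialization law. This requires following a finite nonlinear network through the whole of training.

We prove the following.

1. **A sharp threshold.** On an explicit task there is a critical width $N_\star$, given by a formula in the number of levels. Networks of width at most $N_\star^{1-\varepsilon}$ overfit completely, and all networks of width at least $N_\star^{1+\varepsilon}$ generalize (Theorem 1).
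2. **An exponential separation at near-optimal training return.** With bounded actions, one width does no better than random play despite exponentially many levels, while a larger width is near-optimal with polynomially many (Theorem 2).
3. **A general upper bound.** For every task in our class, a sufficient width brings the number of levels down to a polynomial (Theorem 3).
4. **Failure of the kernel limit.** The neural tangent kernel of any fixed depth needs exponentially many levels (Theorem 4).

Section 2 describes the mechanism, earlier work and the model. Section 3 states the results, and the Appendix proves them.

## 2 Motivation and Related Work

Our running example is a *rhythm game*. A clock hand passes through $2k$ positions, and the agent advances by pushing right at even positions and left at odd ones. The screen shows the clock, and also a background that moves with the clock and is drawn differently in each level. Either is enough to play a training level, but only the clock transfers. Song et al. (2020) found backgrounds correlated with progress in this way in Sonic.

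The closest results are in supervised learning. Brutzkus and Globerson (2019) proved a sample complexity gap between convolutional networks with 2 and with at least 120 pairs of filters on an XOR detection problem. Edelman et al. (2023) showed that width can replace data in learning sparse parities, by supplying "lottery ticket" neurons (Frankle and Carbin, 2019). Their upper bounds use a sparse initialization that is tuned together with the width, and their lower bound is for adversarially perturbed gradients. The idea that width supplies lucky neurons is due to these works.

Singh et al. (2026) trade width against gradient precision for parities. Girardin et al. (2026) obtain width and data scaling laws for regularized quadratic networks, and Wei et al. (2019) show that the best normalized margin is nondecreasing in width. Montanari and Urbani (2025) describe separate time scales for learning and overfitting, and our upper bounds use a separation of this kind. For linear models, Chen et al. (2022) study how many environments are needed, and Razin et al. (2024) study the implicit bias of policy gradient.

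To our knowledge, no earlier work proves a sharp width threshold for the generalization of an unregularized, fully trained ReLU network where training succeeds on both sides of the threshold.

### 2.1 Why Should Width Matter?

We first give a heuristic account. On level $i$, a neuron acts on the state through a weight $v+u_i$. The part $v$ reads the clock and is shared by all levels. The part $u_i$ reads the background and starts as Gaussian noise.

The shared weight therefore moves in an average of $m$ randomly shifted copies of an oscillating function. The mean of this landscape has size about $\exp(-k^2/(2|v|^2))$, and its sampling fluctuations have size about $m^{-1/2}$. The longest of $N$ Gaussian vectors in the plane has $|v|^2\approx2\log N$. So some neuron detects the mean when $\log N\cdot\log m>k^2/2$. Such a neuron grows exponentially and finishes training before the backgrounds are memorized.

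The hard direction is the converse. Below the threshold, the parameters move by a power of $m$, so the network cannot be linearized. Direct estimates allow $v$ to travel far enough to find the signal, and a single neuron doing so could change the outcome. Our main technical result is that memorization itself prevents this. The weights $u_i$ record where $v$ has been, and an energy identity forces $v$ to stay consistent with that record. We call this *pinning* (Proposition 7).

### 2.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\sigma(z)=\max(z,0)$, and $O(p,n)$ for the $p\times n$ matrices with orthonormal columns. The letters $c,C$ denote positive absolute constants. The average return on the training levels is $\widehat J$, and the expected return on a new level is $J$. Both are random through the initialization.

### 2.3 Setup

The base MDP has a finite horizon and finitely many states $s_l$, which are unit vectors in $\mathbb R^n$. Its transitions do not depend on the action, and its rewards are linear in a real action. We use the linear $(f,g)$-scheme of Song et al. (2020), in which level $\theta$ displays the state $s$ as
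$$\phi_\theta(s)=(W_cs,\;W_\theta s),\qquad W_c\in O(n,n),\quad W_\theta\in O(p,n).$$
A policy $F$ then has return $\sum_l y_lF(\phi_\theta(s_l))$ for coefficients $y_l$, which we normalize so that $\sum_l|y_l|\le1$.

As in their Theorem 1, the training matrices $W_1,\dots,W_m$ have mutually orthogonal ranges, and a new level is uniform on $O(p,n)$. We assume $p\ge\max(nm,m^2)$. None of our bounds grows with $p$.

The **rhythm game** has $n=2$, an even integer $k$, and
$$s_l=\big(\cos(\pi l/k),\ \sin(\pi l/k)\big),\qquad y_l=\frac{(-1)^l}{2k},\qquad 0\le l<2k .$$
Limits for this game are taken as $k\to\infty$, with $m,N,p$ depending on $k$.

### 2.4 Architecture and Training

The policy is a two-layer network in the mean-field scaling (Chizat and Bach, 2018),
$$F(o)=\frac1N\sum_{j=1}^Na_j\,\sigma(w_j\cdot o).$$
All weights start as independent standard Gaussians. Both layers follow exact gradient ascent on $\widehat J$, with a common step size, no regularization, and the convention $\sigma'(0)=1/2$. *Policy gradient flow* means any limit in law of this algorithm as the step size tends to zero. Unless stated otherwise, training stops when $\widehat J$ first equals 1.

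## 3 Results

### 3.1 Overparametrized ReLU Policies

Define the critical width $N_\star=N_\star(k,m)$ by
$$\log N_\star=\max_{\lambda>0}\ \frac{k\lambda-\frac12\log m}{\sinh^2\lambda}.$$

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. In the rhythm game, suppose that $m\ge k^{200/\varepsilon}$ and that $N,N_\star\to\infty$. In each case below, training stops with probability tending to one, and at the stopping time:*

*(a) if $N\le N_\star^{1-\varepsilon}$, then $J\to0$ in probability;*

*(b) if $N\ge N_\star^{1+\varepsilon}$, then $J\to1$ in probability.*

The threshold has two simple regimes:
$$\log N_\star\cdot\log m=(1+o(1))\frac{k^2}{2}\quad\text{if }\log m=o(k),$$
$$m=\left(\frac{(2+o(1))\,k}{e\log N_\star}\right)^{k}\quad\text{if }\log N_\star=o(k).$$
In the first, squaring the width replaces the number of levels needed by roughly its square root. In the second, which includes widths polynomial in $k$, squaring the width divides that number by $2^{k+o(k)}$.

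Expressive power plays no role, since one neuron can represent a policy with return 1 on every level. The effect is an implicit regularization. The proof shows that the mean squared distance of the neurons from initialization ends at $(1-o(1))\sqrt m$ or more in case (a), and at $o(\sqrt m)$ in case (b).

### 3.2 Bounded Actions

In the **bounded rhythm game**, the environment clips actions to $[-1,1]$. Equivalently, the agent chooses between the actions $\pm1$ and plays $+1$ with probability $(1+\operatorname{clip}F)/2$. The optimal return is 1, and uniformly random play earns 0. We train on the clipped return and stop when $\widehat J=1-1/k$.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and let $m\ge k^{200/\varepsilon}$ in the bounded rhythm game. In each case below, training stops with probability tending to one, and at the stopping time:*

*(a) if $m^6\le N\le N_\star^{1-\varepsilon}$, then $J\to0$ in probability;*

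*(b) if $N\ge m^6\exp(20k^2/\log k)$, then $J\to1$ in probability.*

For polynomially many levels, the two bounds on $\log N$ agree up to a constant factor. For a concrete separation, take $\varepsilon=1/5$ and use $\lambda=1/4$ in the definition of $N_\star$. Width $\lceil e^{3k/2}\rceil$ does no better than random play for any $k^{1000}\le m\le e^{k/4}$. Width $\lceil e^{k^2}\rceil$ is near-optimal throughout that range. We have not optimized the polynomial exponents.

### 3.3 General Tasks

For any task of Section 2.3, consider the single-neuron return $x\mapsto\sum_ly_l\sigma(x\cdot s_l)$. Let $L$ be its Lipschitz constant and $\gamma$ its largest absolute value on the unit sphere, so that $\gamma\le L\le1$. We assume $\gamma>0$, since otherwise every network has return zero.

**Theorem 3.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. If $N\ge C_\delta\exp(100\,nL^2/\gamma^2)$, then with probability at least $1-\delta$ training stops and*
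$$|\widehat J-J|\le\frac{C_\delta\,n}{\gamma^3\sqrt m}.$$

The rhythm game has $L/\gamma\sim2k/\pi$ and $\gamma\asymp k^{-2}$. By Theorem 1, the factor $L^2/\gamma^2$ in the exponent is therefore necessary, up to a logarithm, for any guarantee with polynomially many levels.

### 3.4 Does the Neural Tangent Kernel Capture the Benefit?

Song et al. (2020) suggested that infinitely wide networks in the kernel limit (Jacot et al., 2018) might generalize well in RL. In the rhythm game they do not.

**Theorem 4.** *Run kernel gradient ascent on the rhythm game from the zero function until $\widehat J=1$, using the neural tangent kernel of a bias-free, fully connected ReLU network of any fixed depth. If $k\le m\le e^{k/4}$, then $J\to0$.*

This is consistent with the known sensitivity of kernels to irrelevant coordinates (Ghorbani et al., 2020). The polynomial guarantees above depend on feature learning.

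## 4 Conclusion

Width can substitute for training levels, and in the rhythm game the rate of substitution is explicit. The outcome is decided by whether some neuron starts far enough out to escape pinning.

Our proofs use exact gradients, orthogonal training levels, and rewards that are linear in the action up to clipping. The last assumption makes the neurons evolve independently until training stops. We do not treat softmax policies, action-dependent transitions, or feature learning in deeper networks. The exact threshold for bounded actions also remains open.

# Appendix

## A.1 Gradient Dynamics for General Tasks

### A.1.1 Notation and Setting

By rotation invariance we take $W_c=I$. Split $w_j=(v_j,\omega_j)\in\mathbb R^n\times\mathbb R^p$, and drop $j$ when discussing one neuron. Put
$$u_i=W_i^{\mathsf T}\omega,\qquad \xi_i=u_i(0),\qquad x_i=v+u_i .$$
The vectors $v(0),\xi_1,\dots,\xi_m$ are independent standard Gaussians. With $\xi\sim\mathcal N(0,I_n)$, define
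$$\psi(x)=\frac1L\sum_ly_l\sigma(x\cdot s_l),\qquad\bar\psi(v)=\mathbb E\,\psi(v+\xi),\qquad\Psi=\frac1m\sum_i\psi(x_i).$$
Then $\psi$ is 1-Lipschitz and positively homogeneous, and $\widehat J=\frac LN\sum_ja_j\Psi_j$.

Gradient ascent updates each neuron separately, as in the small-initialization dynamics of Maennel et al. (2018). We scale time so that the gradient is multiplied by $N/L$. The updates grow at most linearly, so limits of the interpolated iterates exist, and they solve the associated differential inclusion (Filippov, 1988). For almost every $t$,
$$\dot a=\Psi,\qquad\dot v=a\bar g,\qquad\dot u_i=\frac am\,g_i,\qquad\text{where }g_i\in\partial\psi(x_i),\quad\bar g=\frac1m\sum_ig_i. \tag{1}$$
Here $\partial$ is the Clarke subdifferential, and the remaining components of $\omega$ are constant. The neurons are i.i.d., and their law inherits every orthogonal symmetry of the update.

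The chain rule holds along (1), because $\dot x_i\cdot s_l=0$ almost everywhere on $\{t:x_i\cdot s_l=0\}$. With $\kappa=|\bar g|^2+m^{-2}\sum_i|g_i|^2$, it gives
$$\dot\Psi=a\kappa,\qquad\frac{d}{dt}(a\Psi)=\Psi^2+a^2\kappa=\dot a^2+|\dot w|^2 . \tag{2}$$
In particular, $a\Psi$ is nondecreasing. We also use the clock
$$\tau(t)=\frac1m\int_0^t|a|\,dt',\qquad\text{which satisfies }|u_i-\xi_i|\le\tau .$$
Finally, let $T$ be the time at which $\widehat J$ first equals 1, and put
$$D^2=\frac1N\sum_j\Big(|a_j-a_j(0)|^2+|w_j-w_j(0)|^2\Big),\qquad\bar J=\frac LN\sum_ja_j\bar\psi(v_j).$$

### A.1.2 Fast Training Implies Generalization

**Proposition 1.** *There is a function $Z\ge1$ of the initialization, with $\mathbb EZ^2\le C$, such that at all times*
$$|J-\bar J|\le\frac{(Z+D)^2}{\sqrt p},\qquad|\widehat J-\bar J|\le\frac{(Z+D)^2}{\sqrt m}.$$

*Proof.* Let $\zeta$ be uniform on the unit sphere of $\mathbb R^p$, and let $\chi$ be the norm of an independent standard Gaussian in $\mathbb R^p$. On a new level, $\omega\cdot W_\theta s_l$ has the law of $|\omega|\zeta_1$. In $\bar\psi$, the corresponding term $\xi\cdot s_l$ has the law of $\chi\zeta_1$. Since $\mathbb E|\zeta_1|\le p^{-1/2}$, a neuron contributes at most
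$$\frac{|a|}{N\sqrt p}\big(|\omega-\omega(0)|+e\big)$$
to $|J-\bar J|$. Here $e=\mathbb E_\chi\big||\omega(0)|-\chi\big|$, and $\mathbb Ee^2\le2\operatorname{Var}\chi\le2$.

Let $H$ be the standard normal distribution function and $H_l$ the empirical distribution function of $(\xi_i\cdot s_l)_{i\le m}$. A neuron contributes at most
$$\frac{|a|}{N\sqrt m}\big(|\omega-\omega(0)|+e'\big),\qquad e'=\sqrt m\sum_l|y_l|\int|H_l-H|,$$
to $|\widehat J-\bar J|$. Minkowski's inequality gives $(\mathbb Ee'^2)^{1/2}\le\int\sqrt{H(1-H)}\le C$. Set $Z^2=1+\frac1N\sum_j(a_j(0)^2+e_j^2+e_j'^2)$ and apply Cauchy–Schwarz over $j$. ∎

Call a neuron a *$(t_1,\varrho)$-winner* if
$$a\Psi(t)-a\Psi(0)\ge e^{2\varrho(t-t_1)}-1\qquad\text{for all }t\ge t_1,$$
where $a\Psi(t)$ denotes the product at time $t$.

**Proposition 2.** *Suppose a neuron is a $(t_1,\varrho)$-winner with probability at least $q$. Then, with probability at least $1-e^{-qN/8}-1/N$,*
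$$T\le t_1+\frac1{2\varrho}\log\frac5{qL},\qquad\text{and}\qquad D^2\le\frac{2T}{L}\ \text{ on }[0,T].$$

*Proof.* We have $\mathbb E\widehat J(0)^2\le1/N$. By Chebyshev's and Chernoff's inequalities, with the stated probability $|\widehat J(0)|<1$ and there are at least $qN/2$ winners. No neuron's contribution decreases, so
$$\widehat J(t)\ge-1+\tfrac12qL\big(e^{2\varrho(t-t_1)}-1\big).$$
This bounds $T$. By (2) and Cauchy–Schwarz, $D(t)^2\le t\,(\widehat J(t)-\widehat J(0))/L$. ∎

The next argument is a shifted form of the monotonicity of normalized margins (Lyu and Li, 2020). The shift removes the initial background weights, whose norm is of order $\sqrt m$.

**Proposition 3.** *Let $\nu=\frac1m\sum_i|\xi_i|$ and $r^2=|v|^2+\sum_i|u_i-\xi_i|^2$. Suppose that at some time no later than $t_1$ we have $a\ge1$, $\Psi\ge1$ and $\Psi-\nu\ge\varrho r>0$. Then the neuron is a $(t_1,\varrho)$-winner.*

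*Proof.* From that time on, $a$ and $\Psi$ are nondecreasing. Euler's identity $\psi(x_i)=g_i\cdot x_i$ gives
$$0<\Psi-\nu\le\bar g\cdot v+\frac1m\sum_ig_i\cdot(u_i-\xi_i)\le\sqrt\kappa\,r .$$
Since $\dot r\le a\sqrt\kappa$,
$$\frac d{dt}\,\frac{\Psi-\nu}{r}\ge\frac{a\sqrt\kappa}{r^2}\big(\sqrt\kappa\,r-(\Psi-\nu)\big)\ge0 .$$
Hence $\sqrt\kappa\ge\varrho$ from then on, and (2) yields $\frac d{dt}(a\Psi)\ge2\varrho\,a\Psi$. ∎

### A.1.3 Proof of Theorem 3

Let $K=L/\gamma\ge1$. After changing the signs of all $y_l$ and $a_j$ if necessary, there is a unit vector $x_*$ with $\psi(x_*)=1/K$. Consider the independent events
$$a(0)\ge1,\qquad\nu\le2\sqrt n,\qquad|v(0)-14K\sqrt n\,x_*|\le2\sqrt n .$$
Translating a centered ball by a vector $x$ multiplies its Gaussian measure by at least $e^{-|x|^2/2}$. So all three events hold with probability at least $q=e^{-98nK^2}/20$.

On these events, $\Psi(0)-\nu\ge8\sqrt n$ and $r(0)\le16K\sqrt n$. By Proposition 3, the neuron is a $(0,1/(2K))$-winner. Proposition 2 gives, with probability at least $1-\delta/2$,
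$$D^2\le\frac{2K}{L}\Big(98nK^2+\log\frac{100}L\Big)\le\frac{Cn}{\gamma^3}.$$
Proposition 1 and Markov's inequality for $Z^2$ finish the proof. ∎

## A.2 The Landscape of the Rhythm Game

From now on $k$ is large and $\alpha=\pi/(2k)$. We identify $\mathbb R^2$ with $\mathbb C$.

The $k$ *kink lines* $\{x\cdot s_l=0\}$ cut the plane into $2k$ *sectors*. On each sector, $k$ consecutive states have $x\cdot s_l>0$, and
$$\sum_{l=0}^{k-1}(-1)^le^{2il\alpha}=\frac{e^{-i\alpha}}{\cos\alpha}.$$
It follows that $L=1/(2k\cos\alpha)$, and that on each sector $g:=\nabla\psi$ is a unit vector perpendicular to the bisector. We set $g=0$ on the kink lines.

The bisectors cut the plane into $2k$ *wedges*. On alternate wedges, $\psi$ is plus or minus the distance to the boundary of the wedge. Thus $|\psi(x)|\le|x|\sin\alpha$, and $\psi$ changes sign under rotation by $2\alpha$ and under reflection in a bisector.

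Rotating coordinates if necessary, $\psi(re^{i\vartheta})=r\sin(\alpha-|\vartheta|)$ for $|\vartheta|\le2\alpha$. Direct integration gives the Fourier series
$$\psi(re^{i\vartheta})=r\sum_{q\ge1\text{ odd}}\hat\psi_q\cos(qk\vartheta),\qquad\hat\psi_q=\frac{4k\cos\alpha}{\pi(q^2k^2-1)}, \tag{3}$$
$$g(re^{i\vartheta})=\sum_{j\in1+k(2\mathbb Z+1)}\hat g_je^{ij\vartheta},\qquad|\hat g_j|=\frac{2k\cos\alpha}{\pi|j|}. \tag{4}$$

### A.2.1 Size of the Signal

Gaussian smoothing is known to suppress the gradients of oscillating targets (Shamir, 2018; Abbe et al., 2025). We need the exact exponent, which is
$$\Lambda(z)=\max_{\lambda\ge0}\,\big(k\lambda-z\sinh^2\lambda\big)\le\frac{k^2}{4z}.$$

**Proposition 4.** *Let $1\le R\le k$.*

*(i) We have $|v|\,|\nabla\bar\psi(v)|\ge\bar\psi(v)$ for all $v$, and $|\nabla\bar\psi(v)|\ge1/k$ for $|v|\ge k^{3/2}$.*

*(ii) If $|v|\le R$, then $|\bar\psi(v)|\le Ck\,e^{-\Lambda(R^2/2)}$.*

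*(iii) If $|v|\ge R$ and $\cos(k\arg v)\ge\frac12$, then $\bar\psi(v)\ge ck^{-1}(1+k/R^2)^{-1/2}e^{-\Lambda(R^2/2)}$.*

*Proof.* (i) Let $B_t$ be a planar Brownian motion and $\psi_t(v)=\mathbb E\psi(v+B_t)$. By reflection, $\psi_t$ vanishes on the wedge boundaries. The strong Markov property gives $\psi_t(v)=\mathbb E\psi(v+B_{t\wedge S})$, where $S$ is the exit time from the wedge containing $v$. So $\bar\psi$ has the sign of $\psi$.

On a positive wedge $\psi$ is concave, so $\psi_t(v)$ is nonincreasing in $t$. Therefore
$$\rho\mapsto\bar\psi(\rho v)/\rho=\psi_{\rho^{-2}}(v)\quad\text{is nondecreasing.} \tag{5}$$
Differentiating at $\rho=1$ proves the first claim.

If $|v|\ge k^{3/2}$, then with probability at least $1-e^{-k/2}$ the point $v+\xi$ lies in one of the two sectors adjoining the kink ray nearest to $v$. On both sectors, the component of $g$ along that ray has the same value $\pm\sin\alpha$. Hence $|\nabla\bar\psi(v)|\ge\sin\alpha-2e^{-k/2}\ge1/k$.

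(ii) Integrating (3) in polar coordinates gives
$$\bar\psi(\rho e^{i\vartheta})=\sum_q\hat\psi_qA_{qk}(\rho)\cos(qk\vartheta),\qquad A_j(\rho)=\int_0^\infty r^2e^{-(r^2+\rho^2)/2}I_j(r\rho)\,dr,$$
where $I_j$ is the modified Bessel function. It decreases in $j\ge0$, so $0\le A_{qk}\le A_k$.

Let $\lambda$ attain $\Lambda(R^2/2)$, so that $R^2\sinh\lambda\cosh\lambda=k$. Then $R^2\cosh^2\lambda\le R^2+k$ and $e^{2\lambda}\le1+4k/R^2$. The generating function $\sum_{j\in\mathbb Z}I_j(t)e^{j\lambda}=e^{t\cosh\lambda}$ gives $I_k(t)\le e^{t\cosh\lambda-k\lambda}$. Completing the square, for $\rho\le R$ we get
$$A_k(\rho)\le\sqrt{2\pi}\,(1+\rho^2\cosh^2\lambda)\,e^{-k\lambda+\frac12\rho^2\sinh^2\lambda}\le Ck^2e^{-\Lambda(R^2/2)}.$$
Since $\sum_q\hat\psi_q=\sin\alpha$, the claim follows.

(iii) By (5) we may assume $|v|=R$. We have $\hat\psi_q\le\hat\psi_1/q^2$ and $\sum_{q\ge3\text{ odd}}q^{-2}<\frac14$, so $\bar\psi(v)\ge\frac14\hat\psi_1A_k(R)$.

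Amos (1974) proved that, for $j\ge1$ and $t>0$,
$$\frac{I_j(t)}{I_{j-1}(t)}\ge\frac{t}{j+\sqrt{j^2+t^2}}=e^{-\operatorname{arsinh}(j/t)}.$$
Put $r_*=R\cosh\lambda$ and $t=Rr_*$, so that $k/t=\sinh\lambda$. Then
$$\sum_{j=1}^k\operatorname{arsinh}\frac jt\le\lambda+\int_0^k\operatorname{arsinh}\frac zt\,dz=\lambda+k\lambda-t(\cosh\lambda-1).$$
Since $I_0(t)\ge ce^t/\sqrt t$ for $t\ge1$, we obtain $I_k(t)\ge ct^{-1/2}e^{t\cosh\lambda-k\lambda-\lambda}$. Restrict the integral defining $A_k(R)$ to $[r_*,r_*+1/r_*]$ and use that $I_k$ is increasing:
$$A_k(R)\ge c\,r_*e^{-(r_*^2+R^2)/2}I_k(t)\ge c\,e^{-\lambda}e^{-\Lambda(R^2/2)}.$$
The bound on $e^{2\lambda}$ completes the proof. ∎

### A.2.2 Decorrelation of Gradients

Let $G(v)$ be the function $\xi\mapsto g(v+\xi)$. It is a unit vector in the Hilbert space $L^2(\mathcal N(0,I_2);\mathbb R^2)$, whose inner product and norm we write as $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

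**Proposition 5.** *Fix $\delta\in(0,\frac14)$, and let $R\to\infty$ with $R=o(k)$. Uniformly over $|v|=(1-\delta)R$ and $|v'|=R$,*
$$\|G(v)-G(v')\|\ge2/\pi-o(1).$$

*Proof.* Let $\chi$ be the Gaussian density multiplied by a 1-Lipschitz cutoff with values in $[0,1]$, equal to 1 on $|\xi|\le\sqrt R$ and to 0 on $|\xi|\ge2\sqrt R$. Then $\int\chi\to1$ and $\int|\nabla\chi|\le C$.

We integrate $G(v)$ and $G(v')$ against $e^{-i(k+1)\arg(v'+\xi)}\chi(\xi)$. By (4), this produces the integrals $\int e^{iS}\chi$ with phases
$$S(\xi)=j\arg(x+\xi)-(k+1)\arg(v'+\xi),\qquad x\in\{v,v'\}.$$
For $(x,j)=(v',k+1)$ the phase is zero. In every other case we claim that $|\nabla S|\ge c_\delta|j|/R$ on the support of $\chi$. If $x=v'$, this follows from $|j-k-1|\ge|j|/2$. If $x=v$, it follows from $|j|\ge k-1$ and
$$|\nabla S|\ge\frac{|j|}{|v+\xi|}-\frac{k+1}{|v'+\xi|}.$$
Also $|\nabla^2S|\le C|j|/R^2$. One integration by parts gives
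$$\Big|\int e^{iS}\chi\Big|\le\int\Big|\operatorname{div}\frac{\chi\nabla S}{|\nabla S|^2}\Big|\le\frac{C_\delta R}{|j|}.$$
Weighted by $|\hat g_j|$, these errors sum to $O_\delta(R/k)=o(1)$. The integral of $G(v')-G(v)$ against the test function is therefore $\hat g_{k+1}+o(1)$, which has modulus $2/\pi+o(1)$. Cauchy–Schwarz gives the claim. ∎

## A.3 Gradient Dynamics in the Rhythm Game

Let $\mathcal E$ be the event that every intersection of at most four open or closed half-planes has empirical measure under $\xi_1,\dots,\xi_m$ within $k/\sqrt m$ of its Gaussian measure. This class has bounded VC dimension, so the expected largest deviation is at most $C/\sqrt m$ (Vershynin, 2018, Section 8.3). McDiarmid's inequality gives $\mathbb P(\mathcal E)\ge1-e^{-k^2}$.

On $\mathcal E$, simultaneously for all $v,v'$ and $\rho\ge0$,
$$\frac1m\#\{i:v+\xi_i\text{ is within distance }\rho\text{ of a kink line}\}\le k\rho+\frac{k^2}{\sqrt m}, \tag{6}$$
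$$\Big|\frac1m\sum_ig(v+\xi_i)\cdot g(v'+\xi_i)-\langle G(v),G(v')\rangle\Big|\le\frac{5k^3}{\sqrt m}. \tag{7}$$
For (6), sum over $k$ strips. For (7), sum over the at most $4k^2$ intersections of two translated sectors and over the $2k$ translated lines.

In the same way, $\frac1m\sum_ig(v+\xi_i)$ is within $3k^2/\sqrt m$ of $\nabla\bar\psi(v)$. We have $g_i=g(v+\xi_i)$ unless $v+\xi_i$ is within $\tau$ of a kink line. So (6) gives, along the flow,
$$|\bar g-\nabla\bar\psi(v)|\le2k\tau+\frac{5k^2}{\sqrt m}. \tag{8}$$

### A.3.1 Escape

A neuron escapes when its signal exceeds the sampling noise. A similar competition determines the thresholds for tensor PCA in Ben Arous et al. (2020).

**Proposition 6.** *Let $k^4/\sqrt m\le h\le1$. Condition on values of $a(0),v(0)$ with $a(0)\ge1$, $|v(0)|\le k^{3/2}$ and $\bar\psi(v(0))\ge h$. With probability at least $\frac12$, the neuron is a $\big(3k^{3/2}/h,\ 1/(5k)\big)$-winner.*

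*Proof.* By the bound on $\mathbb P(\mathcal E)$ and Chebyshev's inequality, the events $\mathcal E$, $\nu\le2$ and $\Psi(0)\ge h/2$ hold together with probability $1-o(1)$. On them $a$ and $\Psi$ are nondecreasing, so $a\ge1+ht/2$ and $\tau\ge ht^2/(4m)$. In the clock $\tau$, the shared weight satisfies $dv/d\tau=m\bar g$.

Suppose that $h/2\le\bar\psi(v)\le\sqrt k$ and $\tau\le4k^3/(hm)$. Proposition 4(i) gives $|\nabla\bar\psi|\ge k^{-3/2}\bar\psi$, and (8) gives $|\bar g-\nabla\bar\psi|\le6h/k^2\le\frac12|\nabla\bar\psi|$. Therefore
$$\frac{d\bar\psi}{d\tau}\ge\frac m2|\nabla\bar\psi|^2\ge\max\left\{\frac{m\bar\psi^2}{2k^3},\ \frac13|\nabla\bar\psi|\Big|\frac{dv}{d\tau}\Big|\right\}.$$

By the first bound, $\bar\psi(v)$ increases until it is at least $\sqrt k$, and this happens while $\tau\le2k^3/(hm)$. The corresponding time is at most $3k^{3/2}/h$. By the second bound and Proposition 4(i), the path of $v$ up to that time has length at most $3k^{3/2}$ outside the ball of radius $k^{3/2}$.

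At that time, then,
$$r\le4k^{3/2}+\sqrt m\,\tau\le4k^{3/2}+1,\qquad\Psi\ge\bar\psi(v)-\mathbb E|\xi|-\nu-\tau\ge\sqrt k-5.$$
Proposition 3 applies with $\varrho=1/(5k)$. ∎

### A.3.2 Pinning

Put $T_0=0.3\sqrt m\log m$ and $\beta=m^{-1/7}$. Given $R$, call a neuron *pinned* if $|a\Psi(0)|\le1$ and, for almost every $t\le T_0$,
$$|v|\le R,\qquad|a|+|\omega-\omega(0)|\le m^{1/3},\qquad\kappa\ge\frac{1-\beta}{m}.$$

**Proposition 7.** *Fix $\delta\in(0,\frac14)$. Suppose that $R\to\infty$, $R=o(k)$, $m\ge k^{100}$ and $\log m=o(k^2)$. Suppose also that $|\bar\psi(v)|\le m^{-1/2}$ for $|v|\le R$. Then a neuron is pinned with probability at least $1-2e^{-(1-2\delta)^2R^2/2}$.*

*Proof.* **Step 1: the initial landscape is shallow.** For $|v|\le R$, the bound $|\psi(x)|\le|x|\sin\alpha$ shows that $\psi(v+\xi)$ has sub-Gaussian norm at most $CR/k$. Take a union bound over an $m^{-1/2}$-net of the ball with at most $m^2$ points. With probability at least $1-e^{-R^2}$,
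$$\sup_{|v|\le R}\Big|\frac1m\sum_i\psi(v+\xi_i)\Big|\le\eta:=\frac1{\sqrt m}\Big(2+\frac{CR}k\sqrt{R^2+\log m}\Big). \tag{9}$$
Our assumptions give $\sqrt m\,\eta=o(R)$.

Assume (9), $\mathcal E$, $|a(0)|\le k$ and $|v(0)|\le(1-2\delta)R$. These hold together with the required probability, and they imply $|a\Psi(0)|\le k\eta\le1$. We follow the flow until $T_0$ or until $|v|=R$, whichever comes first, and show that $|v|=R$ is impossible.

**Step 2: each background weight moves little.** By (9), $|\Psi|\le\eta+\tau$. So $X=|a|+\sqrt m(\eta+\tau)$ satisfies $\dot X\le X/\sqrt m$, and
$$X\le2k\,m^{0.3}\le m^{1/3}.$$
This proves the required bound on $|a|+|\omega-\omega(0)|$, and it gives $\tau\le m^{-1/6}$.

Call level $i$ *exposed* at time $t$ if $v(t)+\xi_i$ is within $m^{-1/6}$ of a kink line. By (6), at most a fraction $\beta$ of the levels are exposed at any time. Every other level has $g_i=g(v+\xi_i)$ and $|g_i|=1$. Hence
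$$\kappa\ge|\bar g|^2+(1-\beta)/m .$$

**Step 3: an energy bound.** By (2), $\frac d{dt}\Psi^2=2\kappa\,a\Psi$, and $a\Psi$ is nondecreasing. So $|\Psi|$ is first nonincreasing and then nondecreasing. It follows that $\int_0^t|a|\kappa=\int_0^t|\dot\Psi|\le|\Psi(0)|+|\Psi(t)|$, and therefore
$$\int_0^t|a||\bar g|^2\,dt'+(1-\beta)\tau\ \le\ \eta+|\Psi(t)|\ \le\ 2\eta+\tau . \tag{10}$$
By Cauchy–Schwarz, $|v(t)-v(0)|\le\sqrt{m\tau(2\eta+\tau)}$. While $\tau\le400\eta$, this is at most $401\sqrt m\,\eta=o(R)$. Thus $|v|$ cannot reach $(1-\delta)R$ before $\tau$ exceeds $400\eta$.

**Step 4: the present gradient agrees with its past average.** Define
$$M(t)=\frac1{m\tau(t)}\int_0^ta(t')\,G(v(t'))\,dt',\qquad\text{so that }\|M\|\le1 .$$
If level $i$ is not exposed at time $t$, then $\psi$ is linear between $v(t)+\xi_i$ and $x_i(t)$, so
$$\psi(x_i(t))=\psi(v(t)+\xi_i)+g(v(t)+\xi_i)\cdot\int_0^t\frac{a(t')}m\,g_i(t')\,dt'.$$
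For an exposed level, this holds up to an error of $2\tau$.

Average over $i$. Replacing $g_i(t')$ by $g(v(t')+\xi_i)$ costs at most $2\beta\tau$, and applying (7) costs at most $\beta\tau$. Together with (9), this gives
$$\big|\Psi(t)-\tau\langle G(v(t)),M(t)\rangle\big|\le\eta+5\beta\tau . \tag{11}$$

Now suppose $\tau\ge400\eta$. By (10), $|\Psi|\ge(1-\beta)\tau-\eta>|\Psi(0)|$. So $a\Psi$ has already become positive, and it stays positive. We treat the case $a,\Psi>0$; in the other case replace $M$ by $-M$. Combining (10) and (11) gives $\langle G(v),M\rangle\ge1-2\eta/\tau-6\beta$, and hence
$$\|G(v)-M\|\le2\sqrt{\eta/\tau}+4\sqrt\beta\le\tfrac1{10}+o(1). \tag{12}$$

**Step 5: the past average barely moves.** For $\tau\ge400\eta$ we have $dM/d\tau=(G(v)-M)/\tau$. By (12), the total length of the path of $M$ over this range is at most
$$\int_{400\eta}^1\Big(2\sqrt{\eta/\tau}+4\sqrt\beta\Big)\frac{d\tau}\tau\le\frac15+4\sqrt\beta\log m=\frac15+o(1).$$
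Using (12) at both ends, any two times $t,t'$ in this range satisfy
$$\|G(v(t))-G(v(t'))\|\le\tfrac25+o(1).$$
If $|v|$ reached $R$, then by Step 3 this range would contain times with $|v(t)|=(1-\delta)R$ and $|v(t')|=R$. Since $2/5<2/\pi$, that contradicts Proposition 5. ∎

## A.4 Generalization in the Rhythm Game

### A.4.1 Proof of Theorem 1

Let $z_\star=\log N_\star$. The definition of $N_\star$ says that $\Lambda(z_\star)=\frac12\log m$. The maximizer $\lambda$ in $\Lambda(z)$ satisfies $z\sinh2\lambda=k$ and $\Lambda\le k\lambda$. Hence
$$z_\star\le\frac{k^2}{2\log m}=o(k^2),\qquad\log m\le k\log(1+2k/z_\star)=o(k^2),$$
and
$$-\frac{d\Lambda}{d\log z}=z\sinh^2\lambda=\frac k2\tanh\lambda\ge\frac13\min(\Lambda,k).$$
While $\Lambda\ge\frac14\log m$, this slope is at least $16\varepsilon^{-1}\log k$. Since $|\log(1\pm\varepsilon/2)|\ge0.4\varepsilon$, we obtain
$$e^{-\Lambda((1-\varepsilon/2)z_\star)}\le\frac{k^{-6}}{\sqrt m},\qquad e^{-\Lambda((1+\varepsilon/2)z_\star)}\ge\frac{k^6}{\sqrt m}. \tag{13}$$

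**(a)** Take $R^2=(2-\varepsilon)z_\star$ and $\delta=\varepsilon/10$. By (13) and Proposition 4(ii), the assumptions of Proposition 7 hold. The probability that some neuron is not pinned is at most $2N\,N_\star^{-(1-0.9\varepsilon)}\to0$. Assume that all are pinned.

We first show that training stops by time $T_0$. With probability tending to one, $|\widehat J(0)|<1$ and at least a tenth of the neurons have $|a(0)|\ge1$ and $a\Psi(0)\ge0$. Let $\mu^2=(1-\beta)/m$. For each such neuron, comparison in the system $\dot a=\Psi$, $\dot\Psi=\kappa a$ gives $|a|\ge\cosh\mu t$ and $|\Psi|\ge\mu\sinh\mu t$, with equal signs. Thus $a\Psi(T_0)\ge m^{0.1}/5$. Every other neuron has $a\Psi\ge-1$. It follows that
$$\widehat J(T_0)\ge L\big(m^{0.1}/50-1\big)>1 .$$

Throughout $[0,T_0]$ we have $|\bar J|\le m^{1/3}m^{-1/2}$ and $D\le2m^{1/3}$. Proposition 1 and $p\ge m^2$ give
$$\sup_{t\le T_0}|J|\le m^{-1/6}+\frac{(Z+2m^{1/3})^2}{m}\to0\quad\text{in probability.}$$
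At the stopping time $\widehat J-\bar J\to1$, so Proposition 1 also gives $D^2\ge(1-o(1))\sqrt m$.

**(b)** Take $R^2=(2+\varepsilon)z_\star$ and $h=k^4/\sqrt m$. By (13) and Proposition 4(iii), $\bar\psi(v)\ge h$ whenever $|v|\ge R$ and $\cos(k\arg v)\ge\frac12$. The angular condition has probability $1/3$, and
$$\mathbb P\big(R\le|v(0)|\le k^{3/2}\big)=e^{-R^2/2}-e^{-k^3/2}.$$
By Proposition 6, a neuron is a $\big(3k^{-5/2}\sqrt m,\ 1/(5k)\big)$-winner with probability at least $q=cN_\star^{-1-\varepsilon/2}$. Since $qN\to\infty$, Proposition 2 gives, with probability tending to one,
$$T\le3k^{-5/2}\sqrt m+Ck^3,\qquad D^2\le4kT=o(\sqrt m).$$
Proposition 1 yields $\widehat J-J\to0$ in probability. ∎

### A.4.2 Proof of Theorem 2

We analyze the unclipped flow and then show that clipping is inactive during training. In this proof, $\widehat J$ and $J$ denote unclipped returns, and $o(\cdot)$ terms are meant in probability.

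**The unclipped flow.** In case (a), let $T_1=T_0$. The previous proof shows that, with probability tending to one, all neurons are pinned and $T\le T_1$. It also gives $J=o(1)$ uniformly on $[0,T]$.

In case (b), let $z=k^2/\log k$ and $R^2=2z$, so that $\Lambda(z)\le\frac14\log k$. Apply Propositions 4(iii) and 6 with $h=ck^{-5/4}$. A neuron is a $(Ck^{11/4},1/(5k))$-winner with probability at least $ce^{-z}$. By Proposition 2, with probability tending to one $T\le T_1$ for a deterministic $T_1=(2.5+o(1))kz$, and $D^2\le k^4$ on $[0,T]$. Proposition 1 gives $J=\widehat J+o(1)$ uniformly on $[0,T]$.

In both cases $D\le2m^{1/3}$ on $[0,T]$.

**All states are learned at the same rate.** Let $\zeta$ be uniform on the unit sphere of $\mathbb R^p$. For one neuron, put
$$Y_{il}=(-1)^la\,\sigma(x_i\cdot s_l)\quad(1\le i\le m),\qquad Y_{0l}=(-1)^la\,\mathbb E_\zeta\,\sigma(v\cdot s_l+\omega\cdot\zeta).$$
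In case (a), multiply these by the indicator that the neuron is pinned.

The law of a neuron, and the event of being pinned, are invariant under permuting the levels. They are also invariant under rotating $v,u_1,\dots,u_m$ by $2\alpha$ while negating $a$. So $\mathbb EY_{il}(t)$ is the same for all $i\ge1$ and all $l$, and $\mathbb EY_{0l}(t)$ is the same for all $l$.

For i.i.d. absolutely continuous processes $Y^{(j)}$, integrating the derivative gives
$$\mathbb E\sup_{t\le T_1}\Big|\frac1N\sum_jY^{(j)}(t)-\mathbb EY(t)\Big|\le\frac1{\sqrt N}\Big(\|Y(0)\|_{L^2}+\int_0^{T_1}\|\dot Y\|_{L^2}\,dt\Big). \tag{14}$$
Let $B=a^2+|v|^2+\sum_i|u_i|^2+|\omega(0)|^2/p$. Then $|Y_{il}|+|\dot Y_{il}|\le CB$ for all $i\ge0$, and $\|B(0)\|_{L^2}\le Cm$.

In case (a), a pinned neuron has $B(t)\le2B(0)+Cm^{2/3}$. In case (b), Euler's identity and $|\psi(x)|\le|x|\sin\alpha$ give
$$\dot B=4a\Psi\le2\sin\alpha\,\sqrt{1+1/m}\;B\le3.2B/k,$$
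so $B(t)\le e^{9z}B(0)$ on $[0,T_1]$.

Sum (14) over the $2k(m+1)$ pairs $(i,l)$. By the assumed lower bounds on $N$, the total is at most $CkT_1/m=o(1/k)$ in both cases. Therefore, uniformly over $t\le T_1$ and all $i,l$,
$$(-1)^lF(s_l,W_is_l)=\widehat J+o(1/k),\qquad(-1)^l\,\mathbb E_\zeta F(s_l,\zeta)=J+o(1). \tag{15}$$

The return $\widehat J$ is nondecreasing and starts at $o(1)$. By (15), every training action lies strictly inside $(-1,1)$ up to the time at which $\widehat J=1-1/k$. Run clipped and unclipped gradient ascent from the same initialization, and pass to a joint limit along a subsequence. The iterates agree until an action reaches $\pm1$, so the two flows agree up to that time. It is therefore the stopping time of the bounded game.

**Clipping on a new level.** Let $\Omega$ be the matrix with rows $\omega_j(0)$. With probability tending to one, $\|\Omega\|_{\rm op}\le2(\sqrt N+\sqrt p)$ (Vershynin, 2018, Section 7.3). By Cauchy–Schwarz, the map $\zeta\mapsto F(s_l,\zeta)$ has Lipschitz constant at most
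$$(Z+D)\big(D+\|\Omega\|_{\rm op}/\sqrt N\big)=o(\sqrt p).$$
By the Poincaré inequality on the sphere, its variance is at most the square of this constant divided by $p-1$, which is $o(1)$. Together with (15), this shows that the clipped return on a new level is $\operatorname{clip}(J)+o(1)$. That is $o(1)$ in case (a) and $1-o(1)$ in case (b). ∎

### A.4.3 Proof of Theorem 4

All observations have norm $\sqrt2$. With $d$ hidden layers, the kernel is proportional to $H_d(o\cdot o'/2)$, where (Bietti and Mairal, 2019)
$$H_0(z)=\Sigma_0(z)=z,\qquad\Sigma_d=\mathsf k_1(\Sigma_{d-1}),\qquad H_d=\Sigma_d+H_{d-1}\,\mathsf k_0(\Sigma_{d-1}).$$
Here $\mathsf k_0(z)=\frac12+\frac1\pi\arcsin z$ and $\mathsf k_1(z)=\frac1\pi+\int_0^z\mathsf k_0$. By induction, $H_d$ has nonnegative Taylor coefficients summing to $d+1$, and they dominate those of $2^{1-d}z\,\mathsf k_0(z)$.

Let $S(f)=\sum_l(-1)^lf(\cos(\pi l/k))$. Then $S(z^j)\ge0$ for all $j$, because $(s\cdot s')^j$ is a positive semidefinite kernel, and $S(z^j)=0$ for $j<k$. The identity $\mathsf k_0(s\cdot s')=2\,\mathbb E[\sigma'(\xi\cdot s)\sigma'(\xi\cdot s')]$ gives
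$$2k\,S(z\mathsf k_0)=2\,\mathbb E\Big|\sum_l(-1)^l\sigma'(\xi\cdot s_l)s_l\Big|^2=\frac2{\cos^2\alpha}.$$

Since the return is linear, the trained policy is
$$F(o)=\rho\sum_{i,l}(-1)^lH_d\big(o\cdot(s_l,W_is_l)/2\big)$$
for some $\rho>0$. Its returns are
$$\widehat J=\rho\,\big[S(H_d)+(m-1)\,S\big(H_d(\cdot/2)\big)\big]\ge\rho\,2^{1-d}/k,\qquad J=\rho\,m\;\mathbb E\,S\Big(H_d\Big(\frac{\cdot+\zeta_1}2\Big)\Big).$$
In $J$, the Taylor terms of $H_d$ of degree below $k$ contribute nothing. When $|\zeta_1|\le\frac12$, the remaining terms contribute at most $2k(d+1)(3/4)^k$ to $|S|$. Always $|S|\le2k(d+1)$, and $\mathbb P(|\zeta_1|>\frac12)\le2e^{-p/8}$. Therefore
$$|J|/\widehat J\le C_d\,mk^2\big((3/4)^k+e^{-p/8}\big).$$
This tends to zero, because $m\le e^{k/4}$, $\log(4/3)>1/4$ and $p\ge k^2$. ∎
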